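\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Elementary Upper Bounds for Strictly Positive\\ Noisy Permutation Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{noisy permutation channel} corrupts the symbols of a codeword independently and delivers them in random order. For a strictly positive transition matrix $W$ with $\ell+1$ output letters, Feng \textit{et al.} bounded the logarithm of the largest code size at any fixed average error probability $\epsilon\in(0,1)$ by $\frac{\ell}{2}\log n+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+O(\log\log n)$. We give a short, self-contained proof of this theorem, with the remainder improved to $O(1)$. The receiver can observe only $O(n^{\ell})$ types, and under any codeword each type has probability $O(n^{-\ell/2})$. The product of these two quantities bounds the code size times the probability of correct decoding. No hypothesis testing, divergence covering or normal approximation is needed. Still for strictly positive $W$, one further step shows that a code with $|\mathcal{M}|$ messages is decoded correctly with probability at most $K_W\,n^{(\mathsf{rank}(W)-1)/2}/|\mathcal{M}|$, where $K_W$ depends only on $W$. This recovers the known $\epsilon$-capacity.
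\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} \textit{noisy permutation channel} of Makur \cite{makur} consists of a discrete memoryless channel (DMC) $W$ and a uniformly random reordering of its $n$ output symbols. It describes multipath networks, in which packets overtake one another, and DNA storage, in which molecules are kept in an unordered pool. The receiver learns only how often each letter occurred, so the number of messages grows at most polynomially in $n$, and rates are normalized by $\log n$.

The first results on this model concern vanishing error probability. Makur showed that all rates below $(\mathsf{rank}(W)-1)/2$ are achievable. For strictly positive $W$ with $\ell+1$ output letters, he obtained the upper bound $\ell/2$ from Fano's inequality and the entropy of the binomial distribution. Tang and Polyanskiy \cite{tang} closed the gap for strictly positive $W$ by means of divergence covering. Recently, Lin, Mross, Wu and Jorswieck \cite{lin} treated the strictly positive two-user channel. Their converse bounds a mutual information through the largest point probability of a multinomial count vector.

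For a fixed error probability $\epsilon\in(0,1)$ and strictly positive $W$, the main theorem of Feng, Wang, Lv, Li, Wang and Jin \cite[Theorem 1]{feng24} states that the largest code size satisfies
\begin{equation}\label{eq:target}
\log M^*(n,\epsilon)\le \frac{\ell}{2}\log n+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+O(\log\log n),
\end{equation}
where $V_\epsilon$ is a dispersion recalled in Section \ref{sec:model}. Their argument modifies the meta-converse of \cite{ppv} and builds an auxiliary mixture from a divergence covering. It then estimates moments of log-likelihood ratios on an explicit grid and applies the Berry--Esseen theorem. The simplest proof known to us is the later one of Feng, Lv, Li and Jin \cite[Section IV]{feng26}, which also replaces $\ell$ by $\mathsf{rank}(W)-1$ and has a bounded remainder. It needs the meta-converse, a divergence covering of the reachable output distributions, and a uniform estimate for testing the permuted output against a nearby product distribution.

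Both proofs compare the channel output with auxiliary product distributions, and most of their work goes into choosing these distributions and controlling the comparison. We show that the comparison can be omitted. Point probability estimates, which serve in \cite{tang} and \cite{lin} as steps toward a mutual information bound, give the converse at every error probability when they are applied directly to the probability of correct decoding. This leads to the following results for strictly positive $W$.
\begin{itemize}
\item We prove (\ref{eq:target}) with $O(1)$ in place of $O(\log\log n)$, by way of an explicit bound valid for all $n$ and $\epsilon$. That bound uses only conditioning and the Cauchy--Schwarz inequality. Pinsker's inequality is used once, to restate it in terms of $V_\epsilon$.
\item We replace $\ell$ by $\mathsf{rank}(W)-1$ by applying the same estimate to a perturbation of $W$. This reproves the bounded-remainder converse of \cite{feng26}, with a remainder that depends on $\epsilon$ only through $\log\frac{1}{1-\epsilon}$.
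\item For the binary symmetric channel (BSC), the argument gives a bound in closed form.
\end{itemize}
The individual tools are known, and we give their sources where they are stated. All steps of the converse are proved here.

Section \ref{sec:model} fixes the model. Section \ref{sec:converse} states the general bounds, Section \ref{sec:bsc} treats the BSC, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:count}--\ref{app:main} contain the entire proof of (\ref{eq:target}), and Appendix \ref{app:rank} contains the extension to the rank.

\subsection{Notation}
We write $x^n=(x_1,\dots,x_n)$ and use $1\{\cdot\}$ for an indicator. The logarithm $\log$ has base $2$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence in bits. The function $\Phi$ is the standard normal distribution function, and $\sgn$ is the sign function, with $\sgn(0)=0$.

\section{System Model and Preliminaries}\label{sec:model}

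\subsection{Noisy Permutation Channels}
Let $W$ be a DMC with finite input alphabet $\mathcal{X}$ and output alphabet $\mathcal{Y}=\{0,1,\dots,\ell\}$, where $\ell\ge1$, and put $W_x=W(\cdot|x)$. We call $W$ \textit{strictly positive} if, for some $\delta>0$,
\begin{equation}\label{eq:positive}
W(y|x)\ge\delta\qquad\text{for all }x\in\mathcal{X},\ y\in\mathcal{Y}.
\end{equation}
In that case $\delta\le1/2$, and we set
\begin{equation}
\kappa=\frac{\ell+1}{\delta(1-\delta)}.
\end{equation}

On input $x^n$, the DMC produces independent letters $Y_i\sim W_{x_i}$, which the receiver obtains in a uniformly random order. Placing the permutation before the DMC, as in \cite{feng24}, gives the received word the same distribution.

Let $N_y$ be the number of indices $i$ with $Y_i=y$. We call $N=(N_0,\dots,N_\ell)$ the \textit{output type}, denote the set of its possible values by $\mathcal{T}_n$, and write
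\begin{equation}
P_W(t|x^n)=\mathbb{P}[N=t\mid x^n\text{ is sent}],\qquad t\in\mathcal{T}_n.
\end{equation}
A type is determined by $t_1,\dots,t_\ell\in\{0,\dots,n\}$, so $|\mathcal{T}_n|\le(n+1)^\ell$.

\subsection{Codes and Dispersion}
A code has a message set $\mathcal{M}$, an encoder $f_n:\mathcal{M}\to\mathcal{X}^n$, and a decoder that maps the received word to a message or to an error symbol. Its error probability $P_e$ is computed for a uniform message. For $\epsilon\in(0,1)$, let $M^*(n,\epsilon)$ be the largest $|\mathcal{M}|$ among codes with $P_e\le\epsilon$. The $\epsilon$-capacity is $C_\epsilon=\liminf_{n\to\infty}\log M^*(n,\epsilon)/\log n$.

The dispersion in (\ref{eq:target}) is defined from distributions $Q_x^*$ on $\mathcal{Y}$, depending on $n$, such that
\begin{equation}\label{eq:centers}
D(W_x\|Q_x^*)\le 1/n\qquad\text{for all }x\in\mathcal{X}.
\end{equation}
In \cite{feng24} they are the centers assigned to the rows of $W$ by a divergence covering of radius $1/n$. We allow any choice that satisfies (\ref{eq:centers}). For an input distribution $\pi$, let
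\begin{equation}
V(\pi,W)=\sum_{x\in\mathcal{X}}\pi(x)\Var_{Y\sim W_x}\left[\log\frac{W_x(Y)}{Q_x^*(Y)}\right].
\end{equation}
Given a nonempty set $\Theta$ of input distributions, $V_\epsilon$ is the infimum of $V(\pi,W)$ over $\pi\in\Theta$ if $\epsilon<1/2$, and the supremum otherwise.

\section{Converse Bounds by Counting Output Types}\label{sec:converse}
Subsection \ref{sub:count} bounds the code size by a sum over output types. Subsection \ref{sub:point} bounds each term of this sum, and Subsection \ref{sub:main} draws the conclusions.

\subsection{A Counting Converse}\label{sub:count}
The first step holds for every DMC.
\begin{proposition}\label{prop:count}
Every code of blocklength $n$ for the noisy permutation channel satisfies
\begin{equation}\label{eq:count}
|\mathcal{M}|(1-P_e)\le\sum_{t\in\mathcal{T}_n}\max_{x^n\in\mathcal{X}^n}P_W(t|x^n).
\end{equation}
\end{proposition}
Appendix \ref{app:count} gives the proof. This is the classical bound on the success of maximum likelihood decoding, combined with the sufficiency of the output type \cite{makur}. The logarithm of the right-hand side is known as maximal leakage \cite{issa}.

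\subsection{Bounds on Point Probabilities}\label{sub:point}
We begin with a single count.
\begin{lemma}\label{lem:bernoulli}
Let $S$ be a sum of finitely many independent Bernoulli random variables, and suppose that $\sigma^2=\Var[S]>0$. Then $\mathbb{P}[S=k]\le1/\sigma$ for every integer $k$.
\end{lemma}
This inequality is well known, and Baillon, Cominetti and Vaisman \cite{baillon} found its best constant. The constant $1$ follows from one covariance computation, given in Appendix \ref{app:bernoulli}. That computation is a lattice form of the concentration argument in Stein's method \cite[Chapter 3]{chen}.

Using Lemma \ref{lem:bernoulli} once for each of $\ell$ letters, we obtain a bound for the whole type.
\begin{lemma}\label{lem:type}
If $W$ satisfies (\ref{eq:positive}), then for all $n\ge1$, $x^n\in\mathcal{X}^n$ and $t\in\mathcal{T}_n$,
\begin{equation}
P_W(t|x^n)\le(\kappa/n)^{\ell/2}.
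\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:type}. The lemma, and its reduction to one count at a time, are close to the balls-in-bins estimate of Tang and Polyanskiy \cite[Lemma 3]{tang}. They apply their estimate to the input type given the output word, inside a divergence calculation. We apply ours to the output type given the codeword, which is the quantity that appears in (\ref{eq:count}).

\subsection{Main Results}\label{sub:main}
Multiplying the bound of Lemma \ref{lem:type} by the number of types gives the main theorem; see Appendix \ref{app:main}.
\begin{theorem}\label{thm:main}
Let $W$ satisfy (\ref{eq:positive}). For all $n\ge1$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:explicit}
\log M^*(n,\epsilon)\le\frac{\ell}{2}\log n+\frac{\ell}{2}\log(4\kappa)+\log\frac{1}{1-\epsilon}.
\end{equation}
Consequently, for fixed $W$ and $\epsilon$, as $n\to\infty$,
\begin{equation}\label{eq:dispersion}
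\log M^*(n,\epsilon)\le\frac{\ell}{2}\log n+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+O(1),
\end{equation}
uniformly in $\Theta$ and in the choice of distributions $Q_x^*$ satisfying (\ref{eq:centers}).
\end{theorem}

\begin{remark}
The bound (\ref{eq:dispersion}) implies (\ref{eq:target}), as well as the form in \cite[Remark 1]{feng24} with remainder $G_1\log\log n+O(1)$ for any $G_1>0$. The dispersion term is nonpositive for $\epsilon<1/2$, so it cannot simply be added to (\ref{eq:explicit}). It is bounded, however. This was observed in \cite{feng24}, and we reprove it in Appendix \ref{app:main}.
\end{remark}

When $\mathsf{rank}(W)<\ell+1$, most types are unlikely under every codeword, and the sum in (\ref{eq:count}) is smaller. The next theorem, proved in Appendix \ref{app:rank}, takes this into account. It is not needed for Theorem \ref{thm:main}.
\begin{theorem}\label{thm:rank}
Let $W$ be strictly positive and $d=\mathsf{rank}(W)-1$. There is a constant $K_W$, depending only on $W$, such that every code of blocklength $n\ge1$ satisfies $|\mathcal{M}|(1-P_e)\le K_W\,n^{d/2}$. In particular, for all $\epsilon\in(0,1)$,
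\begin{equation}\label{eq:rank}
\log M^*(n,\epsilon)\le\frac d2\log n+\log K_W+\log\frac1{1-\epsilon}.
\end{equation}
\end{theorem}

Thus a code with at least $n^R$ messages, where $R>d/2$, is decoded correctly with probability at most $K_W\,n^{-(R-d/2)}$. We also recover the $\epsilon$-capacity found in \cite{feng26}.
\begin{corollary}\label{cor:capacity}
If $W$ is strictly positive, then $C_\epsilon=(\mathsf{rank}(W)-1)/2$ for every $\epsilon\in(0,1)$.
\end{corollary}
\begin{proof}
Dividing (\ref{eq:rank}) by $\log n$ gives $C_\epsilon\le d/2$, and clearly $C_\epsilon\ge0$. By \cite[Theorem 1]{makur}, for every $0<R<d/2$ there are codes with $\lfloor n^R\rfloor$ messages whose error probability tends to $0$. Hence $C_\epsilon\ge d/2$.
\end{proof}

\section{An Explicit Bound for BSC Permutation Channels}\label{sec:bsc}
With two output letters the type is a single count, and Lemma \ref{lem:bernoulli} applies directly.
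\begin{theorem}\label{thm:bsc}
For the BSC with crossover probability $\delta\in(0,1/2]$, and for all $n\ge1$ and $\epsilon\in(0,1)$,
\begin{equation}
M^*(n,\epsilon)\le\frac{n+1}{(1-\epsilon)\sqrt{n\delta(1-\delta)}}.
\end{equation}
\end{theorem}
\begin{proof}
Under any codeword, $N_1$ is a sum of $n$ independent Bernoulli variables, each with variance $\delta(1-\delta)$. By Lemma \ref{lem:bernoulli}, each of the $n+1$ terms in (\ref{eq:count}) is at most $1/\sqrt{n\delta(1-\delta)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For strictly positive matrices, the converse of \cite{feng24} follows, with a bounded remainder, from the number of output types and the largest probability of one type. A perturbation of the channel turns the same estimate into a converse with the optimal coefficient $(\mathsf{rank}(W)-1)/2$.

We have not optimized the constants, and we do not recover the refined constant-order term of \cite[Section VI]{feng26}. Positivity cannot simply be dropped, since the identity matrix carries $\binom{n+\ell}{\ell}$ messages without error. Proposition \ref{prop:count} does hold for matrices with zero entries, and estimating its right-hand side for them is a natural next problem.

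\appendices

\section{Proof of Proposition \ref{prop:count}}\label{app:count}
\begin{proof}
Given $N=t$, the received word is uniform over the words of type $t$, whichever message was sent. The probability $g(m|t)$ that the decoder then outputs $m$ therefore does not depend on the message sent, and $\sum_{m}g(m|t)\le1$. Hence
\[
|\mathcal{M}|(1-P_e)=\sum_{t\in\mathcal{T}_n}\sum_{m\in\mathcal{M}}g(m|t)\,P_W(t|f_n(m))\le\sum_{t\in\mathcal{T}_n}\max_{x^n}P_W(t|x^n).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:bernoulli}}\label{app:bernoulli}
\begin{proof}
Write $S=\sum_iB_i$ with $p_i=\mathbb{E}[B_i]$, and let $S_i=S-B_i$, which is independent of $B_i$. Averaging over $B_i$ first, we get
\begin{align*}
\mathbb{E}[(B_i-p_i)\sgn(S-k)]
&=p_i(1-p_i)\,\mathbb{E}[\sgn(S_i+1-k)-\sgn(S_i-k)]\\
&=p_i(1-p_i)\,\mathbb{P}[S_i\in\{k-1,k\}]\\
&\ge p_i(1-p_i)\,\mathbb{P}[S=k].
\end{align*}
Summing over $i$ and using the Cauchy--Schwarz inequality gives
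\[
\sigma^2\,\mathbb{P}[S=k]\le\mathbb{E}\big[(S-\mathbb{E}[S])\sgn(S-k)\big]\le\sigma.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:type}}\label{app:type}
\begin{proof}
Relabel the output letters so that $t_0$ is the largest entry of $t$. Then $t_0\ge n/(\ell+1)$. We reveal the sets $A_j=\{i:Y_i=j\}$ in the order $j=1,\dots,\ell$.

Condition on any possible values of $A_1,\dots,A_{j-1}$ with sizes $t_1,\dots,t_{j-1}$. This restricts each $Y_i$ separately, so the $Y_i$ remain independent. At least $t_0$ positions lie outside the revealed sets. At each of them, the conditioning only excludes the letters $1,\dots,j-1$, so the letters $j$ and $0$ both still have probability at least $\delta$. Thus $N_j$ is conditionally a sum of at least $t_0$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$, and its conditional variance is at least $t_0\delta(1-\delta)\ge n/\kappa$.

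Applying Lemma \ref{lem:bernoulli} and averaging over the revealed sets, we obtain
\[
\mathbb{P}[N_j=t_j\mid N_1=t_1,\dots,N_{j-1}=t_{j-1}]\le\sqrt{\kappa/n}.
\]
The product of the left-hand sides over $j=1,\dots,\ell$ is $P_W(t|x^n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
By Proposition \ref{prop:count} and Lemma \ref{lem:type}, every code satisfies
\begin{equation}\label{eq:product}
|\mathcal{M}|(1-P_e)\le(n+1)^\ell(\kappa/n)^{\ell/2}\le(4\kappa n)^{\ell/2},
\end{equation}
which proves (\ref{eq:explicit}).

To deduce (\ref{eq:dispersion}), it suffices to show that $nV_\epsilon$ is bounded. Pinsker's inequality and (\ref{eq:centers}) give $|W_x(y)-Q_x^*(y)|\le\sqrt{D(W_x\|Q_x^*)}\le1/\sqrt n$. For $n\ge4/\delta^2$, both $W_x(y)$ and $Q_x^*(y)$ are therefore at least $\delta/2$, and
\[
\left|\log\frac{W_x(y)}{Q_x^*(y)}\right|\le\frac{2\log e}{\delta\sqrt n}\le\frac{3}{\delta\sqrt n}\qquad\text{for all }x,y.
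\]
It follows that $V(\pi,W)\le9/(\delta^2n)$ for every $\pi$, so that $\sqrt{nV_\epsilon}\le3/\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:rank}}\label{app:rank}
\begin{proof}
By (\ref{eq:product}) we may assume that $d<\ell$. We use the standard device of a change of measure, taken along the null space of $W$ so that the likelihood ratio does not depend on the codeword.

The columns of $W$ sum to the all-ones vector, so this vector and the columns $1,\dots,\ell$ span the column space. Relabel the letters so that the all-ones vector and the columns $1,\dots,d$ form a basis. For $d<j\le\ell$, write $W(j|x)=a_j+\sum_{k=1}^da_{jk}W(k|x)$ with coefficients independent of $x$, and define
\begin{align}
h_j(y)&=1\{y=j\}-a_j-\sum_{k=1}^da_{jk}1\{y=k\},\nonumber\\
u_j(t)&=\sum_{y\in\mathcal{Y}}t_yh_j(y)=t_j-na_j-\sum_{k=1}^da_{jk}t_k.\label{eq:u}
\end{align}
Then $\sum_yW(y|x)h_j(y)=0$ for every $x$. Let $H=\max_y\sum_{j>d}|h_j(y)|$, which is positive because $h_j(j)-h_j(0)=1$, and let $\eta=1/(2H\sqrt n)$.

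Fix $t\in\mathcal{T}_n$ and put
\[
v(y)=\eta\sum_{j>d}\sgn(u_j(t))\,h_j(y),\qquad W'(y|x)=W(y|x)(1+v(y)).
\]
The rows of $W'$ sum to $1$. Since $|v(y)|\le1/(2\sqrt n)\le1/2$, the matrix $W'$ is a DMC with entries at least $\delta/2$. Replacing $\delta$ by $\delta/2$ at most doubles $\kappa$. Lemma \ref{lem:type} for $W'$, together with the inequality $1+z\ge e^{z-z^2}$ for $|z|\le1/2$, therefore gives, for every $x^n$,
\begin{align}
(2\kappa/n)^{\ell/2}\ge P_{W'}(t|x^n)&=P_W(t|x^n)\prod_{y\in\mathcal{Y}}(1+v(y))^{t_y}\nonumber\\
&\ge P_W(t|x^n)\exp\Big(\eta\sum_{j>d}|u_j(t)|-\frac14\Big).\label{eq:tilt}
\end{align}

It remains to sum over $t$. There are at most $(n+1)^d$ choices of $(t_1,\dots,t_d)$. Once they are fixed, (\ref{eq:u}) shows that $u_j(t)=t_j-c_j$ for a real constant $c_j$, and
\[
\sum_{t_j\in\mathbb{Z}}e^{-\eta|t_j-c_j|}\le\frac{2}{1-e^{-\eta}}\le2+\frac2\eta=2+4H\sqrt n.
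\]
Proposition \ref{prop:count} and (\ref{eq:tilt}) now yield
\[
|\mathcal{M}|(1-P_e)\le e^{1/4}(2\kappa/n)^{\ell/2}(n+1)^d(2+4H\sqrt n)^{\ell-d}\le K_W\,n^{d/2},
\]
where $K_W=e^{1/4}(8\kappa)^{\ell/2}(1+2H)^{\ell-d}$.
\end{proof}

\end{document}
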